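# The Nonmonotone Proximal Bundle Method Without Bounded Subgradients: Counterexamples and Sharp Growth Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonmonotone proximal bundle method of Astorino, Frangioni, Fuduli and Gorgone selects its step by minimizing a merit function. Its convergence theory assumes bounded subgradients, which the classical method does not need. We study how far this assumption can be weakened when the proximal parameter is constant and the step is selected exactly. We construct a problem in three variables, with a nonpolyhedral feasible set, on which the method fails for every admissible bundle management and upper model. For unconstrained problems in Hilbert space we obtain integral tests on the growth of the subgradients that are sharp for the linear upper model. The critical growth of the objective is quadratic if all cuts are kept, and quartic if only the aggregate is kept. For unconstrained problems in $\mathbb R^n$ these two versions always converge. Yet, with the linear upper model and any growth exponent above four, they can need a number of iterations doubly exponential in $n$ to reach a fixed accuracy.

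**Keywords**: *Nonsmooth optimization, bundle methods, merit function, counterexamples, lower bounds*

## 1 Introduction

The subject of this paper is the problem

$$f^*=\inf\{\,f(x):x\in X\,\},\tag{1}$$

where $X$ is a nonempty closed convex subset of a real Hilbert space $H$, and $f:H\to\mathbb R$ is convex and Lipschitz on bounded sets. The last requirement is automatic for $H=\mathbb R^n$. An oracle queried at $x_k$ returns a *cut* $c_k=f(x_k)+\langle g_k,\cdot-x_k\rangle$, with $g_k\in\partial f(x_k)$.

A proximal bundle method stores a finite set $\mathcal B$ of affine minorants of $f$, whose maximum we denote by $f_{\mathcal B}$. From the current center $y$ it obtains a trial point by solving the *master problem*

$$\phi_{\mathcal B}(y)=\min\{\,f_{\mathcal B}(x)+\tfrac1{2t}\|x-y\|^2:x\in X\,\}.\tag{2}$$

The classical method moves the center if $f$ decreases by a fixed fraction of the predicted amount. Astorino, Frangioni, Fuduli and Gorgone [1] instead choose the next center, on the segment leading to the trial point, by minimizing an estimate of the *merit function* $2f-\phi_{\mathcal B}$. Their convergence result [1, Theorem 5] assumes

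$$\sup_k\|g_k\|<\infty,\tag{3}$$

together with a compactness condition. They observe that the classical method needs neither, and leave open whether the difference is only due to their analysis.

For the classical method, the descent test keeps the centers bounded whenever a minimizer exists [9, Theorem 7.16]. The growth of $f$ at infinity is therefore irrelevant to the efficiency estimates of Kiwiel [6] and of Díaz and Grimmer [5]. Liang and Monteiro [7] and Liao and Zheng [8] also analyze tests that do not enforce descent, but these accept a step only when an explicit measure of the model error is small. The rule of [1] has no such safeguard. We know of no published result that removes (3) for this rule, or shows that it can fail.

We show that it can fail, already in $\mathbb R^3$ when a nonpolyhedral $X$ is included in (2) (Theorem 4). For $X=H$ we determine how much growth it tolerates. Consider the *full* version, which keeps all cuts, and the *poorman's* version, which keeps only their aggregate. Let $\|g\|=O(\omega(\|x\|))$ for $g\in\partial f(x)$. With constant $t$ and the linear upper model of [1], Theorems 3 and 9 give the following criteria, the second of them for $\omega(r)/r$ nondecreasing.

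| version | converges on all such $f$ on $\ell_2$ if and only if | for $\omega(r)=r^{p-1}$ |
|---|---|---|
| full | $\int^\infty dr/\omega(r)=\infty$ | $p\le2$ |
| poorman's | $\int^\infty\sqrt{r/\omega(r)}\,dr=\infty$ | $p\le4$ |

In particular, keeping all cuts can destroy convergence on a function that the poorman's version minimizes. For $X=\mathbb R^n$ both versions converge without any growth assumption (Theorem 3). For $p>4$, however, they can need doubly exponentially many iterations in $n$ (Theorem 10), on instances that the classical method solves in a bounded number.

Section 2 states the algorithm. Section 3 uses the merit function to describe what a failing run must look like, and Section 4 deduces the convergence results. Section 5 constructs the counterexamples and the lower bound, and Section 6 lists what remains open.

## 2 The algorithm

We keep $t$ constant. Running the method on $f$ with parameter $t$ is the same as running it on $tf$ with parameter $1$, so we set $t=1$.

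An *aggregate* of $\mathcal B$ at $y$ is a convex combination $\ell$ of its elements given by optimal multipliers of (2). Replacing $\mathcal B$ by $\{\ell\}$ changes neither the solution $x$ nor the value of (2). For $X=H$ the aggregate is unique, and its gradient is $y-x$.

The algorithm of [1, §4], with the stopping test omitted, reads as follows.

> **0.** Choose $x_0\in X$. Set $\bar x_1=x_0$, $\bar f_1=f(x_0)$, $\mathcal B_1=\{c_0\}$ and $k=1$.
>
> **1.** Solve (2) for $\mathcal B_k$ at $\bar x_k$, obtaining $x_k=\bar x_k+d_k$ and an aggregate $\ell_k$. Query the oracle for $c_k$.
>
> **2.** Choose $\mathcal B_k'$ with $\{\ell_k,c_k\}\subseteq\mathcal B_k'\subseteq\mathcal B_k\cup\{\ell_k,c_k\}$, and write $\phi_k'=\phi_{\mathcal B_k'}$. Choose a continuous *upper model* $U_k$ on $[0,1]$ with
> $$f(\bar x_k+\lambda d_k)\le U_k(\lambda)\le(1-\lambda)\bar f_k+\lambda f(x_k).$$
>
> **3.** Let $\lambda_k$ minimize $2U_k(\lambda)-\phi_k'(\bar x_k+\lambda d_k)$ on $[0,1]$. Set $\bar x_{k+1}=\bar x_k+\lambda_kd_k$ and $\bar f_{k+1}=U_k(\lambda_k)$.
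>
> **4.** Choose a finite $\mathcal B_{k+1}\subseteq\operatorname{conv}(\mathcal B_k\cup\{c_k\})$ whose convex hull contains an aggregate of $\mathcal B_k'$ at $\bar x_{k+1}$. Increase $k$ and go to 1.

Some comments fix the terminology.

- In the *full version* $\mathcal B_{k+1}=\{c_0,\dots,c_k\}$, and any $\mathcal B_k'$ is allowed. In the *poorman's version* $\mathcal B_k'=\{\ell_k,c_k\}$, and $\mathcal B_{k+1}$ consists of its aggregate alone.
- The report [1] poses (1) with a general $X$ but develops the case $X=\mathbb R^n$. Placing $X$ in the master problem is the usual extension.
- In [1] the decrease of the merit function is estimated by using the classical test as a heuristic for Step 3. We study the exact Step 3, as in [1, §4.1], since this is what distinguishes the method.
- The *linear upper model* is $U_k(\lambda)=(1-\lambda)\bar f_k+\lambda f(x_k)$. It makes the objective of Step 3 concave, so $\lambda_k=1$ is forced whenever

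$$\phi_k'(\bar x_k)-\phi_k'(x_k)<2\,(\bar f_k-f(x_k)).\tag{4}$$

A run *converges* if $\bar f_k\to f^*$, which implies $f(\bar x_k)\to f^*$. Otherwise it *fails*.

Throughout, $\omega:[0,\infty)\to[1,\infty)$ is continuous and nondecreasing. We say that $f$ has *slope $O(\omega)$*, with constant $C$, if $\|g\|\le C\omega(\|x\|)$ for all $x$ and all $g\in\partial f(x)$. We call $\omega$ *regular* if $\omega(r)/r$ is nondecreasing on $[1,\infty)$. Growth of order $p$ corresponds to $\omega_p(r)=\max\{1,r\}^{p-1}$.

## 3 The merit function

Define

$$\phi_k=\phi_{\mathcal B_k}(\bar x_k),\qquad\delta_k=\bar f_k-\phi_k,\qquad\zeta_k=\bar f_k+\delta_k,\qquad\Delta_k=\zeta_k-\zeta_{k+1},$$

and let $\eta_k=f(x_k)-\ell_k(x_k)$ be the model error. By optimality in (2), the function

$$\underline\ell_k=\ell_k(x_k)-\langle d_k,\cdot-x_k\rangle$$

minorizes $\ell_k$ on $X$, and equals it if $X=H$. We have $\phi_k=\ell_k(x_k)+\frac12\|d_k\|^2$ and $\underline\ell_k(\bar x_k)=\phi_k+\frac12\|d_k\|^2\le\bar f_k$. Hence

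$$\|d_k\|^2\le2\delta_k.\tag{5}$$

In the next lemma, (6) is the usual null-step estimate and (9) is the distance inequality used by Correa and Lemaréchal [4]. Inequality (8) supplies a second monotone quantity, which controls the length of the steps.

**Lemma 1** *For every $k$ and every $y\in X$,*

$$\Delta_k\ge\max_{0\le s\le1}\{\,s\eta_k-\tfrac12s^2\|g_k+d_k\|^2\,\}\ge0,\tag{6}$$

$$\eta_k\ge\delta_k-\Delta_k/2,\tag{7}$$

$$\bar f_{k+1}+\zeta_{k+1}\le\bar f_k+\zeta_k-\lambda_k\|d_k\|^2/8,\tag{8}$$

$$\|\bar x_{k+1}-y\|^2\le\|\bar x_k-y\|^2+2\lambda_k(\ell_k(y)-\phi_k).\tag{9}$$

*Proof.* By Step 4, $\zeta_{k+1}$ is at most the optimal value of Step 3. The candidate $\lambda=0$ therefore gives $\Delta_k\ge\phi_k'(\bar x_k)-\phi_k$. Replacing the model by $(1-s)\underline\ell_k+sc_k$ and $X$ by $H$ in the definition of $\phi'_k(\bar x_k)$ yields (6).

Using $\underline\ell_k$ alone in the same way gives

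$$\phi_k'(x_k)\ge\ell_k(x_k)-\tfrac12\|d_k\|^2.\tag{10}$$

The candidate $\lambda=1$ then shows $\zeta_{k+1}\le2\eta_k+\phi_k$. Since $\zeta_k=2\delta_k+\phi_k$, this is (7).

Let $\bar x_k+d'$ attain $\phi_k'(\bar x_k)$. Then

$$\phi_k'(\bar x_k)\ge\underline\ell_k(\bar x_k+d')+\tfrac12\|d'\|^2=\phi_k+\tfrac12\|d'-d_k\|^2,$$

so $\|d'-d_k\|^2\le2\Delta_k$. Since $\lambda_k$ is no worse than $0$ in Step 3,

$$\begin{aligned}2(\bar f_{k+1}-\bar f_k)&\le\phi_k'(\bar x_{k+1})-\phi_k'(\bar x_k)\le\tfrac12\|d'-\lambda_kd_k\|^2-\tfrac12\|d'\|^2\\&\le\tfrac12\lambda_k\big(\|d'-d_k\|^2-\|d'\|^2\big)\le2\Delta_k-\tfrac14\lambda_k\|d_k\|^2.\end{aligned}$$

The last step uses $\|d'\|^2\ge\frac12\|d_k\|^2-\|d'-d_k\|^2$. This proves (8).

Finally, $\|x_k-y\|^2-\|\bar x_k-y\|^2=2(\underline\ell_k(y)-\phi_k)$, and convexity of the squared norm gives (9). ■

**Lemma 2** *On a failing run:*

- *i) $\bar f_k$, $\phi_k$ and $\delta_k$ have finite limits, $\lim\delta_k>0$, and $\sum\lambda_k\|d_k\|^2<\infty$;*
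- *ii) $\sum(1+\|g_k\|)^{-2}<\infty$;*
- *iii) $\|\bar x_k\|\to\infty$, and $c_k\to-\infty$ uniformly on bounded sets;*
- *iv) if $\chi>0$ is nonincreasing and $\sum\chi(\|x_k\|)^2<\infty$, then $\int^\infty\chi<\infty$.*

*Proof.* We have $2\bar f_k\le\bar f_k+\zeta_k\le2\zeta_k$. If the nonincreasing middle term tended to $-\infty$, the run would converge, with $f^*=-\infty$. So this term and $\zeta_k$ both have finite limits. Together with (8), this proves i) except for $\lim\delta_k>0$.

Suppose $\delta_k\to0$, and take $y\in X$ with $f(y)<\lim\bar f_k=\lim\phi_k$. The centers are bounded by (9), and $d_k\to0$ by (5). Then $f(y)\ge\underline\ell_k(y)\to\lim\phi_k$, a contradiction.

The $\Delta_k$ are summable, the $d_k$ are bounded, and $\liminf\eta_k>0$ by (7). Since (6) gives $2\Delta_k\ge\min\{\eta_k,\ \eta_k^2/\|g_k+d_k\|^2\}$, statement ii) follows.

In particular $\|g_k\|\to\infty$, so $\|x_k\|$ and $\|\bar x_k\|$ tend to infinity. The inequality $c_k(y)\le f(y+g_k/\|g_k\|)-\|g_k\|$ completes iii).

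For iv), put $\rho_k=\|\bar x_k\|+\sup_i\|d_i\|\ge\|x_k\|$. Then $\int_{\rho_k}^{\rho_{k+1}}\chi\le\chi(\|x_k\|)\,\lambda_k\|d_k\|$. The right-hand side is summable by the Cauchy–Schwarz inequality, and $\rho_k\to\infty$. ■

## 4 The convergence proof

**Theorem 3** *For any upper models, every run converges in each of the following cases:*

- *i) $f$ has slope $O(\omega)$ with $\int^\infty dr/\omega(r)=\infty$, while $X$ and the bundle management are arbitrary;*
- *ii) $X=H$, the poorman's version is used, and $f$ has slope $O(\omega)$ for a regular $\omega$ with $\int^\infty\sqrt{r/\omega(r)}\,dr=\infty$;*
- *iii) $X=H=\mathbb R^n$, and the full or the poorman's version is used.*

*Proof.* Assume that a run fails. In case i), Lemma 2 ii) and iv) with $\chi=1/\omega$ give a contradiction.

*The weights of the poorman's version.* Let $X=H$. Then $\ell_{k+1}=(1-s_k)\ell_k+s_kc_k$, where $s_k$ maximizes $s\eta_k'-\frac12s^2\|g_k+d_k\|^2$ on $[0,1]$, with $\eta_k'=(c_k-\ell_k)(x_k+\lambda_kd_k)$. Since $(c_k-\ell_k)(\bar x_k)\le\delta_k$, inequality (7) gives

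$$\eta_k'\ge\eta_k+\lambda_k(\eta_k-\delta_k)\ge\delta_k-\Delta_k.$$

Consequently

$$\liminf s_k\|g_k\|^2>0.\tag{11}$$

The linearization errors at the origin, $\alpha_k=f(0)-\ell_k(0)\ge0$ and $\alpha_k'=f(0)-c_k(0)$, satisfy

$$\alpha_{k+1}=\alpha_k+s_k(\alpha_k'-\alpha_k),\qquad\alpha_k'\to\infty.$$

Let $B=f(0)-\inf_k\phi_k$. If $\alpha_k\ge B$ at a sufficiently late iteration, this remains true forever. Then (9) with $y=0$ bounds the centers, against Lemma 2 iii). So $\alpha_k$ is bounded, and eventually $\alpha_{k+1}-\alpha_k\ge s_k\alpha_k'/2$. Therefore

$$\textstyle\sum s_k\alpha_k'<\infty\qquad\text{and}\qquad\sum s_k<\infty.\tag{12}$$

*Case ii).* For large $k$ there is $\rho\in[2,\|x_k\|]$ with $\|g_k\|=C\omega(\rho)$. On the ball of radius $\rho/2$ about the origin, $f$ has Lipschitz constant $C\omega(\rho/2)\le\|g_k\|/2$. Evaluating $c_k\le f$ at $\rho g_k/(2\|g_k\|)$ gives $\alpha_k'\ge\rho\|g_k\|/4$. Thus

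$$\frac{\alpha_k'}{\|g_k\|^2}\ge\frac{\rho}{4C\omega(\rho)}\ge\frac{\|x_k\|}{4C\omega(\|x_k\|)}.$$

By (11) and (12), the right-hand side is summable. This contradicts Lemma 2 iv) with $\chi(r)=\sqrt{r/\omega(r)}$ for $r\ge1$.

*Case iii), poorman's version.* Let $v$ be a cluster point of $\bar x_k/\|\bar x_k\|$. Each cut is bounded above on the centers, so $\langle g_i,v\rangle\le0$ for all $i$. From $d_{k+1}=(1-s_k)d_k-s_kg_k$ we get

$$\langle d_{k+1},v\rangle\ge(1-s_k)\langle d_k,v\rangle.$$

Moreover $\langle d_k,v\rangle>0$ infinitely often, because $\langle\bar x_k,v\rangle$ is unbounded above. By (12), $\liminf\|d_k\|>0$. Lemma 2 i) now implies $\sum\lambda_k\|d_k\|<\infty$, so the centers are bounded, a contradiction.

*Case iii), full version.* We first claim that the system $\{c_i\le l:i\ge0\}$ is solvable whenever all its finite subsystems are. The argument is the one underlying Clarkson's algorithm [3].

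For a finite index set $I$, let $\xi_I$ be the solution of least norm. By the optimality conditions and Carathéodory's theorem, $\xi_I=\xi_J$ for some $J\subseteq I$ with $|J|\le n$. Start from the empty set, and repeatedly add an index of $J$ that the current least-norm solution violates. This reaches $\xi_J$ in at most $n$ steps. By Lemma 2 iii), each point violates only finitely many inequalities of the whole system, so only finitely many points can be reached in this way. Hence $\xi_{\{0,\dots,k\}}$ takes some value infinitely often, and that value solves the whole system.

Now let $l=\sup_k\inf f_{\mathcal B_k}$, and note that $\inf f_{\mathcal B_k}\le\phi_k$. Suppose first that $l$ is finite. Polyhedral functions attain their finite infima, so the claim gives $y$ with $\sup_ic_i(y)\le l$. This point minimizes $\sup_ic_i$, which near $y$ coincides with $f_{\mathcal B_k}$ for all large $k$. So $l=\min f_{\mathcal B_k}\le\phi_k$ for all large $k$. If instead $l=-\infty$, apply the claim at the level $\inf_k\phi_k$.

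In both situations $\ell_k(y)\le\phi_k$ eventually. Then (9) bounds the centers, a contradiction. ■

The test in i) is Osgood's condition against blow-up of $\dot r=\omega(r)$. The two critical exponents have a simple interpretation. By (8), covering a distance $r$ takes at least of the order of $r^2$ steps. On a failing run, each step at that distance uses up at least of the order of $\omega(r)^{-2}$ of the merit function, which leads to $p=2$. In the poorman's version each step also adds at least of the order of $r/\omega(r)$ to the bounded quantity $\alpha_k$, which leads to $p=4$.

## 5 The counterexamples

We prescribe the iterates first and then build a function that produces them. This is a common device for counterexamples; see, e.g., [2].

### 5.1 A constrained problem in three variables

**Theorem 4** *There are a closed convex $X\subset\mathbb R^3$, a convex $f:\mathbb R^3\to\mathbb R$ attaining its minimum on $X$, an oracle and a starting point such that $f(x_k)\ge f^*+1/2$ and $\lambda_k=1$ at every iteration, whatever choices are made in Steps 2 and 4.*

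*Proof.* Write points as $(u,v,w)$. Put $v_k=k^{1/5}$, $\pi_k=(v_k^2,v_k)$ and $q_k=\pi_k-\pi_{k-1}$. Both coordinates of $q_k$ are positive and decreasing in $k$. Also $\|q_1\|^2=2$ and $\sum\|q_k\|^2<\infty$.

Let $\gamma_k\in(0,1]$ solve $\gamma(3-\gamma)=\|q_k\|^2$, and define

$$d_k=(q_k,-\gamma_k),\qquad x_0=0,\qquad x_k=x_{k-1}+d_k=(\pi_k,w_k).$$

The $\gamma_k$ are decreasing and summable, so $w_k$ decreases to a finite $w_\infty$. Moreover $\|d_k\|^2=3\gamma_k$.

*The feasible set.* For $n_k=(0,0,-3)-d_k$ we have

$$\langle n_k,d_i\rangle=\frac{3-\gamma_k}{3-\gamma_i}\|q_i\|^2-\langle q_k,q_i\rangle,$$

which is nonnegative for $i\le k$ and nonpositive for $i\ge k$. Therefore

$$X=\{\,x:\langle n_k,x-x_k\rangle\le0\text{ for all }k\ge1\,\}$$

contains every $x_i$. With $c_0(x)=3w$, the point $x_k$ solves (2) for $\{c_0\}$ at $x_{k-1}$, because $n_k$ is normal to $X$ at $x_k$.

*The function.* Let

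$$h_1=v-\frac{2(u-v)}{v_2-1},\qquad h_k=1-2\,\frac{u-(v_{k-1}+v_k)v+v_{k-1}v_k}{(v_{k+1}-v_k)^2}\quad(k\ge2).$$

At $x_i$ the last numerator equals $(v_i-v_{k-1})(v_i-v_k)$. Thus $h_k(x_{k-1})=h_k(x_k)=1$, except that $h_1(x_0)=0$, and $h_k(x_i)\le-1$ for all other $i$. Also $h_k\to-\infty$ uniformly on bounded sets. Setting $c_k=c_0+h_k$, we obtain the finite convex function

$$f=\max\{\,3w_\infty+\tfrac12,\ c_0,\ c_1,\ c_2,\dots\}.$$

It satisfies $f(x_0)=0$ and $f(x_k)=3w_k+1$ for $k\ge1$, and it equals $c_k$ on $[x_{k-1},x_k]$. Let the oracle return $c_k$ at $x_k$.

At the midpoint of $x_j$ and $x_{j+2}$ all the $h_k$ are nonpositive. For large $j$ this midpoint is therefore optimal, and $f^*=3w_\infty+\frac12$.

*The run.* Assume inductively that $\bar x_k=x_{k-1}$, $\bar f_k=f(x_{k-1})$ and $c_0\in\operatorname{conv}\mathcal B_k$. Since $c_i(x_k)<c_0(x_k)$ for $1\le i<k$, Step 1 returns $x_k$, and the only aggregate is $c_0$. For the same reason, the master problem for $\mathcal B_k'$ at $x_k$ has solution $x_{k+1}$, and its only aggregate is $c_0$. Using $x_{k+1}$ as a candidate for $\phi'_k(x_{k-1})$ gives

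$$\phi_k'(x_{k-1})-\phi_k'(x_k)\le\tfrac12\|d_k\|^2+\langle d_k,d_{k+1}\rangle.$$

For $k\ge2$ this is less than $2\|d_k\|^2=2(f(x_{k-1})-f(x_k))$. For $k=1$ it is less than $5/2$, while $2(f(x_0)-f(x_1))=4$. So (4) holds. As $f$ is affine on the segment, the only admissible upper model is the linear one. Hence $\lambda_k=1$, and Step 4 retains $c_0$. ■

In this run $f$ decreases at every step, so increases of the objective are not the cause of failure. The merit function keeps accepting steps although the model error stays equal to $1$. The classical test would eventually reject them.

### 5.2 Tracks

From now on $X=H$. We isolate the geometric properties that a sequence needs in order to be a run.

**Definition 5** *Let $2\le N\le\infty$. A* track *consists of points $x_0=0,x_1,\dots,x_N$ (an infinite sequence if $N=\infty$), with nonzero steps $d_k=x_k-x_{k-1}$, and continuous affine functions $h_k$, $1\le k<N$. With $E=\|d_1\|^2$, we require:*

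- *(T1) $h_k(x_i)\le1=h_k(x_k)$ for $i\le k$, and $h_k(x_i)\le0=h_k(x_{k+1})$ for $i>k$;*
- *(T2) $S:=\sum_{k\ge2}\big(\|d_k\|^2+|\langle d_1,d_k\rangle|\big)\le E/100$;*
- *(T3) there is $x^*$ with $\langle d_1,x^*\rangle\ge0.9E$ such that $h_k(x^*)\le0$ and $h_k(0)<0$ for all $k$;*
- *(T4) for some $C$ and all $k$, $h_k(x)\ge0$ implies $\|\nabla h_k\|\le C\omega(\|x\|)$.*

*It is a* full track *if, for every $k$,*

$$d_1-d_{k+1}=\sum_{i\le k}\mu_{ki}\nabla h_i,\qquad\mu_{ki}\ge0,\quad\mu_{ki}h_i(x_{k+1})=0,\quad\sum_i\mu_{ki}\le E/10.\tag{13}$$

*It is a* poorman's track *if, for every $k$, $d_k-d_{k+1}=\sigma_k\nabla h_k$ with $\sigma_k>0$.*

**Lemma 6** *Given a full or a poorman's track, there is a convex $f$ minimized at $x^*$, with slope $O(\omega)$ and constant $\sqrt E+CE/4$, that has the following property. Started at $0$, with the linear upper model and any oracle, the corresponding version generates the points $x_k$ with unit steps $\lambda_k$, and $f(x_k)\ge f^*+E/20$, for all $k<N$. If $N<\infty$, then $f$ is polyhedral.*

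*Proof.* Let $b_1=c_0=-\langle d_1,\cdot\rangle$ and $b_{k+1}=b_k+\sigma_kh_k$, where $\sigma_k=0$ for a full track. Put $l_k=b_k(x_k)$, so that $l_1=-E$.

For a full track, $l_k-l_{k+1}=\langle d_1,d_{k+1}\rangle$. For a poorman's track, $\nabla b_k=-d_k$ and $l_k-l_{k+1}=\langle d_k,d_{k+1}\rangle$; since $\langle\nabla h_k,d_{k+1}\rangle=-1$, also $\sigma_k=\|d_{k+1}\|^2-(l_k-l_{k+1})$. In both cases $\sum|l_k-l_{k+1}|\le S$ and $\sigma_k\le2S$.

Define $V_1=E/4$ and $V_k=V_{k-1}-\epsilon_k$, where

$$\epsilon_k=2|l_{k-1}-l_k|+|l_k-l_{k+1}|+2\|d_k\|^2+\|d_{k+1}\|^2>\sigma_{k-1}.$$

Then $V_k\ge E/4-6S\ge0.19E$. Set

$$c_k=b_k+V_kh_k,\qquad f=\max\{\,-0.9E,\ \sup_{0\le k<N}c_k\,\}.$$

*Slope and minimizer.* We have

$$b_{k+1}=(1-\sigma_k/V_k)\,b_k+(\sigma_k/V_k)\,c_k,\tag{14}$$

so $b_k\in\operatorname{conv}\{c_0,\dots,c_{k-1}\}$. On the ball $\|x\|\le r$, a piece with $\|\nabla h_k\|>C\omega(r)$ satisfies $c_k<b_k$ by (T4), and can be deleted. The remaining pieces are nonpositive at $0$, and their gradients are bounded by $\sqrt E+CE\omega(r)/4$. Hence $f$ is finite and has the stated slope. By (T3), $c_k(x^*)\le c_0(x^*)\le-0.9E$, so $f^*=f(x^*)=-0.9E$.

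*Values on the track.* For $1\le i<N$ we have $c_i(x_i)=l_i+V_i\ge-0.82E$. For $k<i$, (T1) gives $c_k(x_i)\le c_0(x_i)\le-0.99E$. For $k>i$ it gives

$$c_k(x_i)\le l_i+\sum_{i\le r<k}\sigma_r+V_k\le c_i(x_i)-(\epsilon_{i+1}-\sigma_i).$$

These gaps are uniform in $k$, and the relevant gradients are locally bounded, so $f=c_i$ near $x_i$. Likewise $f=c_0$ near $0$ if $N<\infty$.

If $N=\infty$, then $d_k\to0$, so $\|\nabla h_k\|\ge1/\|d_{k+1}\|\to\infty$. Only finitely many pieces matter near $0$, and again $f=c_0$ there. Thus every oracle returns $c_i$ at $x_i$, and $f(x_i)\ge f^*+E/20$.

*The run.* Assume that iteration $k$ has center $x_{k-1}$ and trial point $x_k$, that $\ell_k(x_k)=l_k$, and that $\ell_k=b_k$ in the poorman's case. This holds for $k=1$.

If $\lambda_k=1$, the same holds at iteration $k+1$. Indeed, there is a convex combination of pieces active at $x_{k+1}$, with value $l_{k+1}$ there and gradient $-d_{k+1}$. In the poorman's case it is (14). In the full case it gives weight $\mu_{ki}/V_i$ to $c_i$ and the remaining weight to $c_0$.

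It remains to check (4). In both cases $f_{\mathcal B_k'}(x_{k+1})\le l_{k+1}$, so (10) yields

$$\phi_k'(x_{k-1})-\phi_k'(x_k)\le l_{k+1}-l_k+\tfrac12\|d_k+d_{k+1}\|^2+\tfrac12\|d_k\|^2.$$

For $k=1$ the right-hand side is at most $E+2S<3E/2=2(f(x_0)-f(x_1))$. For $k\ge2$ it is less than $2(\epsilon_k-|l_{k-1}-l_k|)\le2(f(x_{k-1})-f(x_k))$. ■

All our tracks lie in an orthogonal sum $\mathbb R\oplus H_1\oplus H_2\oplus\cdots$ of finite-dimensional *blocks*. Block $0$ provides the long first step. Block $j\ge1$ moves along a unit vector at speed $a_j$ until time $T_j$, when it has covered the distance $R_j=a_jT_j$. It then produces the cuts with $T_j\le k<T_{j+1}$, and afterwards stays still.

The *truncation at $J$* keeps blocks $0,\dots,J$ and has $N=T_{J+1}$. Within block $j$ we write $a,R,T,T'$ for $a_j,R_j,T_j,T_{j+1}$. We put $K=T'-T$, and denote by $q_i$ the component of $d_i$ in that block.

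### 5.3 Full tracks

Let $2=T_1<T_2<\cdots$. The coordinate $w$ of block $0$ takes the values $0,M,M-1,M-1,\dots$, and $h_1=w-M+1$. In block $j\ge1$, with unit vector $e$, set

$$q_i=ae\ \ (i\le T),\qquad q_{k+1}=ae-\mu_k\nu_k\ \ (T\le k<T'),\qquad q_i=0\ \ (i>T').$$

For the last index $k=T'-1$ we always take $\nu_k=e$ and $\mu_k=2a$, so that $q_{T'}=-ae$. Define

$$\kappa_k=-\langle\nu_k,q_{k+1}\rangle,\qquad h_k=\frac{\langle\nu_k,\cdot-x_{k+1}\rangle}{\kappa_k},\qquad W_j=\sum_{i\ge1}\big(\|q_i\|^2+|\langle ae,q_i\rangle|\big).$$

For $T\le k\le T'-2$ we use one of two choices.

- *Wide block.* Take $\nu_k=e+e_k$ and $\mu_k=a$, where $e$ and the $e_k$ are orthonormal. Then $q_{k+1}=-ae_k$, and

$$\kappa_k=a,\qquad W_j\le2a^2T'.\tag{15}$$

- *Planar block*, when $K\ge T$. Let $e=(1,0)$, $\tau=\sqrt{T/K}$ and $\tau_k=\tau\,(1-\frac{k-T}{2K})$. Take $\nu_k=(1,-\tau_k)$ and $\mu_k=a/(1+\tau_k\tau_{k+1})$. Then $q_{k+1}=\mu_k\tau_k(\tau_{k+1},1)$, so $\langle\nu_k,q_i\rangle$ has the sign of $\tau_i-\tau_k$ for $T<i<T'$. Since $\kappa_k=\mu_k\tau_k\tau/(2K)$, we obtain

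$$\kappa_k\ge\frac R{8K^2},\qquad W_j\le2a^2T+3a^2\tau^2K+2a^2\le\frac{7R^2}T.\tag{16}$$

The last index has $\kappa_k=a$, so it satisfies (15) and (16) too. For both choices and all $T\le k<T'$,

$$\begin{gathered}\langle\nu_k,e\rangle=1,\qquad\|\nu_k\|^2\le2,\qquad0<\mu_k\le2a,\qquad0<\kappa_k\le a,\\\langle\nu_k,q_i\rangle\ge0\ \ (i\le k),\qquad\langle\nu_k,q_i\rangle\le0\ \ (i>k).\end{gathered}\tag{17}$$

**Lemma 7** *Assume that $\sum W_j<\infty$, and that $1/\kappa_k=O(\omega(R_j/3))$ uniformly in $j$ and in $T_j\le k<T_{j+1}$. For every large $M$, the construction and all its truncations are full tracks with $E\ge M^2$. The quantities $E$, $C$ and $\|x^*\|$ are bounded independently of the truncation.*

*Proof.* The signs in (17) give (T1). They also give $\langle\nu_k,x_{k+1}\rangle\ge R-a\ge R/2$. Thus $h_k$ is negative wherever the component in block $j$ has norm below $R/3$, which proves (T4).

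We have $E=M^2+\sum a_j^2$, with $\sum a_j^2\le\sum W_j$, and $S\le M+1+\sum W_j$. For large $M$ this gives (T2), and also (T3) with $x^*=(M-1,0,\dots)$.

Finally, $d_1-d_2=(M+1)\nabla h_1$, and for $T_j\le k<T_{j+1}$,

$$d_1-d_{k+1}=M\nabla h_1+\sum_{1\le i<j}a_i^2\,\nabla h_{T_{i+1}-1}+\mu_k\kappa_k\nabla h_k.$$

All the functions $h$ on the right vanish at $x_{k+1}$. The coefficients add up to at most $M+1+2\sum a_j^2\le E/10$, so (13) holds. ■

### 5.4 Poorman's tracks

A *schedule* for $\omega$ consists of radii $R_j>0$ and integers $T_j$, with $T_1\in\{1,2\}$ and $T_2\ge4$, such that

$$R_{j+1}\ge2R_j,\qquad T_{j+1}\ge2T_j,\qquad\sum_j\frac{R_j^2}{T_j}<\infty,\qquad\frac{T_{j+1}^2}{R_j}=O(\omega(R_j/6)).\tag{18}$$

These conditions do not depend on which of the two values $T_1$ takes.

**Lemma 8** *A schedule yields both a full track and a poorman's track in which all blocks $j\ge1$ are two-dimensional. Their truncations are tracks of the same kind. All have $E\ge20$, with $E$, $C$ and $\|x^*\|$ bounded independently of the truncation.*

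*Proof.* For the full track take $T_1=2$ and planar blocks, and apply (16) and Lemma 7.

For the poorman's track take $T_1=1$, and let block $0$ take the values $0,M,M,\dots$. Identify block $j$ with $\mathbb C$ and put $\vartheta=1/K\le1/3$. The component of $x_k$ in this block is

$$\pi_k=ka\ \ (k\le T),\qquad\pi_k=R\exp(\mathrm i(k-T)\vartheta)\ \ (T\le k\le T'),\qquad\pi_k=\pi_{T'}\ \ (k\ge T').$$

Define $n_k=d_k-d_{k+1}$, $\sigma_k=-\langle n_k,d_{k+1}\rangle$ and $h_k=\langle n_k,\cdot-x_{k+1}\rangle/\sigma_k$. There are two kinds of indices.

*Along the arc, $T<k<T'$.* Here $n_k=2(1-\cos\vartheta)\pi_k$ and $\sigma_k>0$. If $\pi$ is the component of $x$ in block $j$, then

$$h_k(x)=\frac{\langle\pi_k,\pi\rangle-R^2\cos\vartheta}{R^2(1-\cos\vartheta)}.$$

This gives (T1). Since $1-\cos\vartheta\ge\vartheta^2/3$, we have $\|\nabla h_k\|\le3K^2/R$. Also $h_k(x)<0$ when $|\pi|<R/2$.

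*At the corner, $k=T$.* Here $n_k=v+(a-q)$, where $v$ is the last step of block $j-1$ and $q=R(\exp(\mathrm i\vartheta)-1)$. As $\operatorname{Re}q<0$,

$$\sigma_k\ge|q|^2\ge\tfrac23R^2/K^2.$$

For $i<k$ we have $\langle a-q,\pi_i-\pi_k\rangle\le0$ and $\langle v,x_i\rangle\le0<\langle v,x_k\rangle$. The latter is clear for $j=1$. For $j\ge2$ it holds because the perpendicular bisector of the last chord of block $j-1$ passes through the origin and separates the final position from the earlier ones.

After time $k$, block $j-1$ is still. The nonzero steps $q'$ of block $j$ then have arguments in $[\pi/2,\pi/2+1]$, so $\langle a-q,q'\rangle\le0$. This proves (T1).

Next, $|q|\le R\vartheta\le a$, and therefore

$$\langle a-q,\pi_{k+1}\rangle=aR\cos\vartheta-|q|^2/2\ge aR/2.$$

Hence $h_k$ is negative at $0$ and at $x^*=(M,0,\dots)$. For $j\ge2$, (18) gives $|v|\le a$, so $\|n_k\|\le3a$. It follows that $\|\nabla h_k\|\le5K^2/R$, and that $h_k(x)\ge0$ implies $\|x\|\ge R/6$.

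The last condition in (18) now yields (T4), with the single function $h_1$ absorbed in $C$. Finally, $S\le4\sum R_j^2/T_j$ and $E=M^2+\sum a_j^2$. So (T2), (T3) and $E\ge20$ hold for large $M$, uniformly over truncations. ■

### 5.5 Sharpness and lower efficiency estimates

**Theorem 9** *Let $X=H=\ell_2$, and use the linear upper model. Assume that either*

- *i) the full version is used and $\int^\infty dr/\omega(r)<\infty$; or*
- *ii) the poorman's version is used, $\omega$ is regular and $\int^\infty\sqrt{r/\omega(r)}\,dr<\infty$.*

*Then there is a convex $f$ with slope $O(\omega)$, attaining its minimum, on which the run from $0$ fails for every oracle. All its trial points and centers have value at least $f^*+1$.*

*Proof.* By Lemma 6 it suffices to find an infinite track with $E\ge20$.

In case i), $\sum2^j/\omega(2^j)<\infty$. Put $\Omega_j=\min_{1\le i\le j}4^{j-i}\omega(2^i)$. Then $1\le\Omega_j\le\omega(2^j)$, $\Omega_j\le\Omega_{j+1}\le4\Omega_j$, and

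$$\sum_j\frac{2^j}{\Omega_j}\le\sum_i\sum_{j\ge i}\frac{2^j4^{i-j}}{\omega(2^i)}=2\sum_i\frac{2^i}{\omega(2^i)}<\infty.$$

Use wide blocks with $a_j=1/\Omega_j$, $T_1=2$, and $T_j=\lceil3\cdot2^j\Omega_j\rceil$ for $j\ge2$. By (15), $W_j\le64\cdot2^j/\Omega_j$, and $1/\kappa_k=\Omega_j\le\omega(R_j/3)$ for $j\ge2$. So Lemma 7 applies.

In case ii), take

$$R_j=6\cdot2^j,\qquad T_{j+1}=2^{j+1}\Big\lceil\sqrt{\omega(2^j)/2^j}\,\Big\rceil.$$

Regularity gives $T_{j+1}\ge2T_j$ and $T_{j+1}^2\le16\cdot2^j\omega(2^j)$. Moreover $R_{j+1}^2/T_{j+1}\le72\cdot2^j\sqrt{2^j/\omega(2^j)}$, which is summable by the integral test. This is a schedule, and Lemma 8 applies. ■

For $2<p\le4$, Theorems 9 i) and 3 ii) give a function of slope $O(\omega_p)$ on which the full version fails, while the poorman's version converges from every starting point.

In $\mathbb R^n$, Theorem 3 iii) excludes failure of these two versions. However, each additional pair of variables can raise the duration of the escape to a fixed power.

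**Theorem 10** *Let $p>4$ and $1<\beta<p/4$. There is a constant $C_0$ with the following property. For every $J\ge1$, and for each of the full and poorman's versions with the linear upper model, there is a polyhedral convex $f$ on $X=\mathbb R^{2J+1}$ such that:*

- *$\|g\|\le C_0\max\{1,\|x\|\}^{p-1}$ for all $x$ and all $g\in\partial f(x)$;*
- *$f$ has a minimizer of norm at most $C_0$;*
- *for every oracle, the run from $0$ has $\lambda_k=1$ and $f(x_k)\ge f^*+1$ at all iterations $k<2^{\beta^J}$.*

*Proof.* Choose $R_1\ge6$ with $R_1^{\beta-1}\ge2$, and set $R_{j+1}=R_j^\beta$ and $T_{j+1}=\lceil R_j^{p/2}\rceil$. Both sequences at least double at each step. Furthermore,

$$\frac{T_{j+1}^2}{R_j}\le4R_j^{p-1},\qquad\frac{R_{j+1}^2}{T_{j+1}}\le R_j^{2\beta-p/2},$$

and the last exponent is negative. So this is a schedule for $\omega_p$.

Truncate the tracks of Lemma 8 at $J$ and apply Lemma 6. The dimension is $2J+1$, the constants do not depend on $J$, and $N=T_{J+1}\ge R_1^{\beta^{J-1}p/2}\ge2^{\beta^J}$. ■

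Two comments put this bound in context.

- The instances are easy for the classical method, for example with the full bundle. Its descent test and (9) confine the centers to a ball whose radius does not depend on $J$. By (5), the same is true of its trial points. The estimates for Lipschitz functions [5, 6] then give accuracy $1/2$ within a number of iterations independent of $J$.
- The efficiency estimate of [1, §5.2] is polynomial in $L$, $D$ and $1/\varepsilon$, where $L$ and $D$ bound the subgradients and distances along the whole run. For a fixed proximal parameter, Theorem 10 shows that no dimension-free estimate can use instead the initial distance to a minimizer and the Lipschitz constant on a ball of fixed radius.

## 6 Conclusions and Future Research

With exact step selection and a constant proximal parameter, the assumption of bounded subgradients in [1] can always be relaxed to Osgood's condition, which covers quadratic growth. In Hilbert space no weaker growth condition suffices for the full version, while aggregation moves the threshold to quartic growth. In finite dimension the same mechanism causes failure under nonpolyhedral constraints, and doubly exponential delay without constraints.

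Three questions remain open. Theorem 3 iii) treats only the two extreme bundle managements, and we do not know whether an intermediate one can fail on $\mathbb R^n$. We have no upper bound matching Theorem 10. Finally, for $2<p\le4$, truncating the wide blocks shows that the full version has no dimension-free iteration bound, but we have not determined its dependence on $n$.
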